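# SYMMETRIC NON-LOCAL FILTERING BY DITHERED SAMPLING: ALMOST LINEAR TIME, FOR EVERY PATCH SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non-local means (NLM) often denoises better when its weights are made doubly stochastic. For large patches, the known worst-case running times of such filters exceed linear by a fixed power of the number $n$ of pixels. We show that symmetrization can remove this power. First, we add Gaussian dither to the column sampling scheme of Chan, Zickler and Lu. The limit is an exactly doubly stochastic filter, distinct from classical NLM. For all patches of $q$ pixels and every bandwidth $h$, we apply it to any signal in $[0,1]^n$ in expected time $qn^{1+o(1)}$. With high probability, the error at every pixel is at most $\exp(-\log^{5/7}n)$. Second, we compute the Sinkhorn–Knopp filter in almost linear time, to mean error $o(1)$ on such signals, provided that its mean squared residual on the patches is known to be $o(h^2\log n)$. That residual never exceeds $\frac12h^2\log n$. The second result rests on a dimension-free entropy inequality, which shows that a symmetric filter with a small residual gives little weight to distant patches. The running time bounds are asymptotic.

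***Index Terms*—** Non-local means, random sampling, Sinkhorn–Knopp balancing, kernel density estimation, entropy

## 1. INTRODUCTION

Let $g\in\mathbb R^n$ be a noisy image with patches $p_1,\dots,p_n\in\mathbb R^q$. Non-local means [1] returns

$$D^{-1}Wg,\qquad w_{ij}=e^{-\|p_i-p_j\|^2/h^2},\qquad D=\mathrm{diag}\{W\mathbf 1\},\tag{1}$$

at a cost of $O(qn^2)$ operations.

Chan, Zickler and Lu [2] proposed to sample a few columns of $W$ and to scale each one to unit sum. The sampling saves time. The scaling is a first step towards the doubly stochastic Sinkhorn–Knopp filter [3, 4], and it improved the denoising in their experiments.

The saving depends on the image. If each patch has one twin and is far from all the others, a constant fraction of the columns must be sampled, and the cost is quadratic again. The question behind [2] therefore remains: can a global, symmetric non-local filter with Gaussian weights be computed in about linear time on *every* image, whatever the patch size?

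In this paper we answer yes for a dithered version of the scheme in [2]. We also answer yes for the Sinkhorn–Knopp filter, under a condition on its residual. In both cases the symmetrization is what makes the speed-up possible.

### 1.1. Related Work

The sampling scheme of [2] was developed further in [5], and the effect of normalization was studied in [6]. Fast Gauss transforms [7] are linear in $n$ but exponential in $q$. In high dimension, hashing-based density estimation [8, 9] multiplies a nonnegative vector by $W$, at fixed accuracy, in time $qn^{1.173+o(1)}$ [10, 11]. We know of no earlier almost linear bound for either of our filters that is uniform in the dimension and the bandwidth.

Doubly stochastic kernels have been built from reference points in [12, 13]. Our first filter has this form, and as a Markov chain it is the alternating sampler of [14] run on the patches. It averages closed-form diffusion denoisers, whose acceleration is studied in [15, 16]. Our contribution is the algorithm that applies it.

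The algorithm combines rejection sampling with shared randomness [17] and product-structured filters [18]. Its preprocessing uses standard hashing and partitioning ideas [19, 20, 21]. The entropy inequality borrows the exponential twist of Davies [22] and the use of entropy increments of random walks from [23].

### 1.2. Outline and Main Contributions

Section 2 presents the dithered filter and the algorithm. We then make two main contributions.

1. *Almost linear time on every input.* Theorem 1 in Section 3 applies the dithered filter to any signal in $[0,1]^n$ in expected time $qn\exp\{O(\log^{6/7}n)\}$. It makes no assumption on the patches, their dimension or the bandwidth.

2. *The Sinkhorn–Knopp filter.* Theorem 2 in Section 4 approximates this filter, in mean error, in almost linear time when its residual is $o(h^2\log n)$. The key step is Theorem 3, an inequality that holds for every finite set of points.

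Section 5 shows that an extrapolated version of the dithered filter competes, under white Gaussian noise, with the best patch denoiser at a higher noise level. It also states what we have not proved.

Throughout, $\ell=\log n$, $n$ exceeds an absolute constant, and $O(\cdot)$ hides absolute constants. Real arithmetic, elementary functions, rounding and draws from standard scalar distributions have unit cost.

## 2. THE PROPOSED ALGORITHM

### 2.1. The Dithered Filter

For any $z\in\mathbb R^q$, define the normalized column $v(z)$ by

$$v_i(z)=\frac{e^{-\|p_i-z\|^2/h^2}}{\sum_{k}e^{-\|p_k-z\|^2/h^2}}.$$

The scheme of [2] picks a uniform index $j$, takes $v=v(p_j)$, and adds $g_jv$ to a numerator and $v$ to a denominator. We make two changes. We use the dithered patch $z=p_j+s\eta$, where $s=h/\sqrt2$ and $\eta\sim\mathcal N(0,I_q)$. We also replace $g_j$ by the column average $v^Tg$. The ratio of the means of the numerator and denominator is then $Qg$, where $Q=n\,\mathbb E[v(z)v(z)^T]$.

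Rescale by $x_i=p_i/s$, and write $v$ as a function of the rescaled point. Let $\phi_i$ be the density of $\mathcal N(x_i,I_q)$. Then $v_i=\phi_i/\sum_k\phi_k$, and

$$Q_{ij}=\int\frac{\phi_i\phi_j}{\sum_k\phi_k}=\mathbb E\,v_j(x_i+\eta).\tag{2}$$

Thus $Q$ is symmetric, positive semidefinite and doubly stochastic, with no iteration. Without the denominator, the integral in (2) would be proportional to the NLM weight at bandwidth $\sqrt2h$. Since the denominator is at least $\sqrt{\phi_i\phi_j}$,

$$Q_{ij}\le\int\sqrt{\phi_i\phi_j}=e^{-\|x_i-x_j\|^2/8}.\tag{3}$$

### 2.2. Grouping the Patches

We first cover the points by sets of bounded diameter.

**Lemma 1.** *Let $x_1,\dots,x_n\in\mathbb R^q$, let $r>0$, and let $20\le K\le\ell$ be an integer. In time $qn^{1+O(1/K)}\ell^{O(1)}$ one can construct subsets of $\{1,\dots,n\}$ of total size $n^{1+1/K}\ell^{O(1)}$ such that, with probability $1-O(n^{-2})$:*

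*(a) every set has diameter at most $4K^2r$;*

*(b) every $i$ is assigned a home set $C(i)$ that contains all $j$ with $\|x_i-x_j\|\le r$.*

*Proof.* Consider the hash $\lfloor(\langle a,x\rangle+b)/(Kr)\rfloor$, with $a\sim\mathcal N(0,I_q)$ and $b$ uniform on $[0,Kr]$. Two points at distance $d$ collide with probability $\mathbb E(1-d|N|/(Kr))_+$, where $N$ is standard normal. This is at least $1-1/K$ if $d\le r$, and at most $0.4$ if $d\ge Kr$.

Concatenate $\lceil6\ell\rceil$ such hashes to form a table, and build $\lceil8\ell n^{12/K}\rceil$ independent tables. Call two indices adjacent if they share a bucket. In one table, a pair within distance $r$ collides with probability at least $\frac12n^{-12/K}$, and a pair beyond $Kr$ with probability at most $n^{-5.4}$. So, with probability $1-O(n^{-2})$, all pairs of the first kind are adjacent and none of the second kind is.

Let $N_t(i)$ be the ball of radius $t$ around $i$ in this graph. Order the indices at random, and let $c_t(i)$ be the first index of $N_t(i)$. One sweep through the buckets computes $c_{t+1}$ from $c_t$. For each odd $t<2K$, output the level sets of $c_t$. They satisfy (a).

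Suppose $c_{t-1}(i)=c_{t+1}(i)$. For $j\in N_1(i)$ we have $N_{t-1}(i)\subseteq N_t(j)\subseteq N_{t+1}(i)$, so $c_t(j)=c_t(i)$. The level set containing $i$ is then a valid home. This event has probability $|N_{t-1}(i)|/|N_{t+1}(i)|$. The product of these $K$ ratios is at least $1/n$, so one of them is at least $n^{-1/K}$. Repeating with $\lceil3\ell n^{1/K}\rceil$ independent orders gives (b). ∎

### 2.3. Sharing the Dither

By (2), pixel $i$ needs the column average at a random point $x_i+\eta$. Different pixels do not need independent dithers. We let all pixels in a set choose from one large implicit family of columns, and each patch writes to only a few of those columns.

Set

$$K=\lceil\ell^{1/7}\rceil,\qquad T=\lceil\ell^{5/7}\rceil,\qquad r=4\sqrt\ell,\qquad\rho=4K^2r,$$

$$M=e^{\rho^2/T+4T},\qquad B=\lceil8TM\rceil,\qquad\Lambda=e^{4r\sqrt T+6T}.$$

Each of $M$, $B$, $\Lambda$ is $\exp\{O(\ell^{6/7})\}$. Within a set $C$ from Lemma 1, translate so that one of its points is the origin. Then $\|x_j\|\le\rho$ for $j\in C$. Let

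$$L_j(a)=\exp\big\{\langle a,x_j\rangle/\sqrt T-\|x_j\|^2/(2T)\big\},$$

which is the density of $\mathcal N(x_j/\sqrt T,I_q)$ relative to $\mathcal N(0,I_q)$. If $z=T^{-1/2}\sum_{t=1}^Ta^t$, then

$$\lambda_j\overset{\rm def}=\prod_{t=1}^TL_j(a^t)=e^{\langle z,x_j\rangle-\|x_j\|^2/2},\qquad v_j(z)=\frac{\lambda_j}{\sum_{k=1}^n\lambda_k}.\tag{4}$$

A column is specified by an *address* $\mathbf b=(b_1,\dots,b_T)\in\{1,\dots,B\}^T$, which picks one vector from each of $T$ shared lists.

---

**Algorithm 1** Dithered Sampling on One Set $C$

1. For $t\le T$ and $b\le B$, draw independently $a^t_b\sim\mathcal N(0,I_q)$ and $\tau^t_b$ uniform on $[0,M]$. Let num and den be empty dictionaries with default value 0.
2. **For** each $j\in C$ *(write)*:
   - Let $\pi^t_j(b)=\min\{1,L_j(a^t_b)/\tau^t_b\}$ and $m_j=\prod_t\sum_b\pi^t_j(b)$.
   - Draw a Poisson number of addresses, with mean $\Lambda m_j$. In each, the coordinates $b_t$ are independent, with probabilities proportional to $\pi^t_j$.
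   - For each address drawn, let $\omega=\Lambda^{-1}\prod_t\max\{L_j(a^t_{b_t}),\tau^t_{b_t}\}$. Add $\omega$ to $\mathrm{den}[\mathbf b]$ and $\omega g_j$ to $\mathrm{num}[\mathbf b]$.
3. **For** each $i$ with $C(i)=C$ *(read)*:
   - For each $t$, let $b_t$ be the first $b$ with $\tau^t_b\le L_i(a^t_b)$.
   - Output $Y_i=\mathrm{num}[\mathbf b]/\mathrm{den}[\mathbf b]$, or $Y_i=0$ if this is undefined.

---

A *pass* runs Algorithm 1 on every set. The full algorithm builds the sets once and returns the average $\widehat g$ of $\lceil e^{3T}\rceil$ independent passes.

## 3. CONCENTRATION ANALYSIS

**Theorem 1.** *For all $p_1,\dots,p_n\in\mathbb R^q$, all $h>0$ and all $g\in[0,1]^n$, the algorithm runs in expected time $qn\exp\{O(\log^{6/7}n)\}$, and*

$$\Pr\Big[\max_i|\widehat g_i-(Qg)_i|>\exp(-\log^{5/7}n)\Big]\le1/n.$$

**Remark 1.** *The quantity $v(z)^Tg$ is the posterior mean of $g_j$ given a noisy copy $z$ of a uniformly chosen $p_j$. This is the closed-form denoiser of a diffusion model with training set $\{p_j\}$. The proof shows that one pass produces a nearly Gaussian noisy copy of every training point, together with an estimate of this posterior mean. The copies are dependent, and their dependence is the source of the saving.*

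For the next two lemmas, assume that Lemma 1 succeeded. Fix $i$ and let $C=C(i)$. Let $a^1,\dots,a^T$ and $\tau^1,\dots,\tau^T$ be the list entries that $i$ selects in Step 3. By the *ideal law* we mean that of $T$ independent $\mathcal N(x_i/\sqrt T,I_q)$ vectors.

**Lemma 2.** *There is a coupling under which, except with probability $e^{-3T}$, all $T$ selections succeed and $(a^1,\dots,a^T)$ equals a draw from the ideal law.*

*Proof.* Let $\kappa=\|x_i\|/\sqrt T\le\rho/\sqrt T$. Under $\mathcal N(x_i/\sqrt T,I_q)$ we have $\log L_i=\kappa^2/2+\kappa N$, with $N$ standard normal. Also,

$$\log M\ge\kappa^2+4T\ge\kappa^2/2+\kappa\sqrt{8T}.$$

Hence $L_i>M$ has probability at most $e^{-4T}$ under this law. It follows that $\delta=1-\mathbb E\min\{L_i,M\}\le e^{-4T}$, where the expectation is under $\mathcal N(0,I_q)$.

Each candidate is accepted with probability $(1-\delta)/M\ge1/(2M)$. A list therefore fails with probability at most $e^{-4T}$. If it succeeds, the selected vector has relative density $\min\{L_i,M\}/(1-\delta)$, which is within total variation $\delta$ of $L_i$. The lists are independent, and $2Te^{-4T}\le e^{-3T}$. ∎

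**Lemma 3.** *The output of one pass satisfies $|\mathbb EY_i-(Qg)_i|\le11e^{-3T}$.*

*Proof.* Condition on lists for which the selections succeed. Define $z$ and $\lambda_j$ by (4), and put $S=\sum_{k=1}^n\lambda_k$.

*Step 1: the stored column is unbiased on $C$.* The number $N_j$ of writes by $j\in C$ to the address of $i$ is Poisson with mean $\Lambda\prod_t\min\{1,L_j(a^t)/\tau^t\}$. These numbers are independent. Each such write has weight

$$\omega_j=\Lambda^{-1}\prod_t\max\{L_j(a^t),\tau^t\}.$$

So $N_j\omega_j$ has mean $\lambda_j$ and variance $\lambda_j\omega_j$.

*Step 2: the weights are small.* Let $\bar a=\frac1T\sum_ta^t=z/\sqrt T$. Direct substitution gives

$$\log\frac{L_j(a^t)}{L_i(a^t)}=\frac1T\log\frac{\lambda_j}{\lambda_i}+\zeta^t_j,\qquad\zeta^t_j=\frac{\langle a^t-\bar a,\,x_j-x_i\rangle}{\sqrt T}.$$

The selection rule ensures that $\tau^t\le L_i(a^t)$. Therefore

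$$\Lambda\omega_j\le\prod_t\max\{L_j(a^t),L_i(a^t)\}\le\max\{\lambda_i,\lambda_j\}\,e^{\sum_t|\zeta^t_j|}\le S\,e^{\sum_t|\zeta^t_j|}.$$

Call $j$ *good* if $\|x_j-x_i\|\le r$ and $\sum_t|\zeta^t_j|\le4r\sqrt T$. A good index belongs to $C$ and has $\omega_j\le e^{-6T}S$. Let $\beta$ be the sum of $v_j(z)$ over the indices that are not good. Both $z$ and $\beta$ are functions of $(a^1,\dots,a^T)$.

For $y\in[0,1]^n$, put $A(y)=S^{-1}\sum_{j\in C}N_j\omega_jy_j$. The good terms are unbiased and have total variance at most $e^{-6T}$. The other terms contribute at most $\beta$ to each of $\mathbb EA(y)$ and $v(z)^Ty$. Hence

$$\mathbb E|A(y)-v(z)^Ty|\le e^{-3T}+2\beta.$$

Since $0\le A(g)\le A(\mathbf 1)$ and $Y_i=A(g)/A(\mathbf 1)$, we have $|Y_i-A(g)|\le|1-A(\mathbf 1)|$. This also holds when $A(\mathbf 1)=0$. Consequently,

$$\mathbb E\big[\,|Y_i-v(z)^Tg|\ \big|\ \text{lists}\big]\le2e^{-3T}+4\beta.\tag{5}$$

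*Step 3: almost all the mass is good.* Under the ideal law, $z\sim\mathcal N(x_i,I_q)$, and $z$ is independent of the deviations $(a^t-\bar a)_t$. By Cauchy–Schwarz, $\sum_t|\zeta^t_j|\le\|x_j-x_i\|\,\chi$, where $\chi^2$ is chi-squared with $T-1$ degrees of freedom and independent of $z$. Moreover,

$$\Pr[\chi^2>16T]\le2^{T/2}e^{-4T}\le e^{-3T}.$$

Using (2) and (3), under the ideal law,

$$\mathbb E\beta\le e^{-3T}\sum_jQ_{ij}+ne^{-r^2/8}=e^{-3T}+1/n\le2e^{-3T}.$$

Under the same law, $\mathbb E\,v(z)^Tg=(Qg)_i$. Combining this with (5) and Lemma 2 bounds the bias by $(1+2+8)e^{-3T}$. ∎

*Proof of Theorem 1.* Given the sets, the passes are independent and $Y_i\in[0,1]$. By Hoeffding's inequality, their average is within $e^{-T}/2$ of its mean except with probability $2\exp(-e^T/2)$. Lemma 3, Lemma 1 and a union bound over $i$ give the error estimate.

For the running time, let $L>0$ be fixed and $\tau$ uniform on $[0,M]$. Then

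$$\mathbb E\min\{1,L/\tau\}\le\frac LM\big(1+\log M+\log_+(1/L)\big).$$

Now $\mathbb EL_j(a)=1$ and $L\log_+(1/L)\le1$. Since the lists are independent,

$$\mathbb Em_j\le\big[(B/M)(2+\log M)\big]^T=\ell^{O(T)}=\exp\{O(\ell^{6/7})\}.$$

Each member of a set costs $O(qTB)$ operations for its values $L_j(a^t_b)$. It makes $\Lambda\,\mathbb Em_j$ writes on average, each costing $O(TB)$ plus a dictionary operation. The total size of the sets is $n\exp\{O(\ell^{6/7})\}$, and there are $\exp\{O(\ell^{5/7})\}$ passes. These bounds hold whether or not Lemma 1 succeeded. ∎

## 4. THE SINKHORN–KNOPP FILTER

We now turn to the undithered weights (1). There is a positive diagonal matrix $U=\mathrm{diag}\{u\}$ for which $P=UWU$ is doubly stochastic, and $P$ is the limit of the Sinkhorn–Knopp scheme [3]. Since $W$ is positive semidefinite, the eigenvalues of $P$ lie in $[0,1]$.

Put $y_i=p_i/h$. The mean squared *step* and the mean squared *residual* of the filter are

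$$\mathcal E=\frac1n\sum_{i,j}P_{ij}\|y_i-y_j\|^2,\qquad\Delta=\frac1n\sum_i\Big\|y_i-\sum_jP_{ij}y_j\Big\|^2.$$

**Theorem 2.** *Let $20\le K\le\log\log n$ be an integer. There is a randomized algorithm with running time $qn^{1+O(1/K)}$ and the following property. If $\Delta\le e^{-4K^7}\log n$ and $g\in[0,1]^n$, then with probability at least $1-1/n$ its output satisfies*

$$\tfrac1n\|\widehat g-Pg\|_1\le15/K.$$

**Remark 2.** *Any known bound $\Delta=o(\log n)$ allows $K\to\infty$, which gives almost linear time and vanishing error. Such a bound holds when the filter is useful at the customary bandwidth. Suppose the noise has mean square $\sigma^2$ per pixel, and applying $P$ to the patches does not increase their total squared error. The triangle inequality then gives $\Delta\le4q\sigma^2/h^2$, which is bounded when $h^2$ is proportional to $q\sigma^2$.*

### 4.1. A Small Residual Forces Short Steps

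One might expect long steps in different directions to cancel and leave no residual. The next theorem limits such cancellation in every dimension.

**Theorem 3.** *For all patches and all $h>0$, we have $2\Delta\le\mathcal E\le\log n$. If $\mathcal E>0$, then*

$$\mathcal E\log(\mathcal E/\Delta)\le2\log n.\tag{6}$$

*In particular, if $\Delta\le\delta\log n$ with $0<\delta<1$, then $\mathcal E\le4\log n/\log(1/\delta)$.*

The proof uses a bound on how well one step can be predicted from side information. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

**Lemma 4.** *Let $(J,J')$ have law $P_{ij}/n$, and let $\xi=y_{J'}-y_J$. For every jointly distributed $V$ with finitely many values,*

$$\mathbb E\big\|\mathbb E[\xi\mid V]\big\|^2\le\tfrac12\mathsf I(V;J'\mid J)+\tfrac12\mathsf I(V;J\mid J').$$

*Proof.* Let $\varphi(z)$ be the multiple of $e^{-2\|z\|^2}$ with unit $L^2$ norm. Its translates by $a$ and $b$ have inner product $e^{-\|a-b\|^2}$. For $m\in\mathbb R^q$, define

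$$P^{(m)}_{ij}=u_iu_je^{-\|y_j-y_i-m\|^2}=P_{ij}\,e^{2\langle m,\,y_j-y_i\rangle-\|m\|^2}.$$

For $c,c'\in\mathbb R^n$, the number $c^TP^{(m)}c'$ is the inner product of $\sum_ic_iu_i\varphi(\cdot-y_i-m)$ and $\sum_jc'_ju_j\varphi(\cdot-y_j)$. Translation preserves the $L^2$ norm, so

$$c^TP^{(m)}c'\le\sqrt{c^TPc}\,\sqrt{c'^TPc'}\le\|c\|\,\|c'\|.$$

Fix a value of $V$. Let $\kappa_{ij}$ be the conditional law of $(J,J')$, let $\alpha_i$ and $\alpha'_j$ be its marginals, and let $m$ be the conditional mean of $\xi$. By the last display, the measure $\sqrt{\alpha_i\alpha'_j}\,P^{(m)}_{ij}$ has mass at most 1. The relative entropy of $\kappa$ with respect to it is therefore nonnegative. Written out, this says

$$\|m\|^2\le\frac12\sum_{i,j}\kappa_{ij}\log\frac{\kappa_{ij}/\alpha_i}{P_{ij}}+\frac12\sum_{i,j}\kappa_{ij}\log\frac{\kappa_{ij}/\alpha'_j}{P_{ij}}.$$

Because $P$ is doubly stochastic, $P_{ij}$ equals both $\Pr[J'=j\mid J=i]$ and $\Pr[J=i\mid J'=j]$. Averaging over $V$ finishes the proof. ∎

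*Proof of Theorem 3.* Let $J_0,J_1,\dots$ be the Markov chain $P$ with a uniform start. It is stationary and reversible. Put $H_t=\mathsf H(J_0\mid J_t)$, so that $H_0=0$ and $H_t\le\log n$.

Apply Lemma 4 to $(J_t,J_{t+1})$ with $V=(J_0,J_{2t+1})$. By the Markov property,

$$\mathsf I(V;J_t\mid J_{t+1})=\mathsf I(J_0;J_t\mid J_{t+1})=H_{t+1}-H_t.$$

By reversibility, the other term has the same value. The displacement $\Xi=y_{J_{2t+1}}-y_{J_0}$ is a function of $V$. With $\xi=y_{J_{t+1}}-y_{J_t}$, Cauchy–Schwarz gives

$$(\mathbb E\langle\xi,\Xi\rangle)^2\le(H_{t+1}-H_t)\,\mathbb E\|\Xi\|^2.\tag{7}$$

Diagonalizing $P$ yields a finite measure $\nu$ on $[0,1]$ with $\mathbb E\langle y_{J_a},y_{J_b}\rangle=\int\mu^{|a-b|}\,d\nu(\mu)$. In these terms,

$$\mathcal E=2\int(1-\mu)\,d\nu,\qquad\Delta=\int(1-\mu)^2\,d\nu.$$

So $2\Delta\le\mathcal E$, and we may assume $\mathcal E>0$. The probability measure $2(1-\mu)\,d\nu/\mathcal E$ has mean $\bar\mu=1-2\Delta/\mathcal E\in[0,1)$. By Jensen's inequality,

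$$\mathbb E\langle\xi,\Xi\rangle=2\int\mu^t(1-\mu)\,d\nu\ge\mathcal E\bar\mu^t.$$

On the other hand,

$$\mathbb E\|\Xi\|^2=2\int(1-\mu^{2t+1})\,d\nu\le(2t+1)\mathcal E.$$

Substituting in (7) and summing over $t\ge0$, we get

$$\log n\ge\mathcal E\sum_{t\ge0}\frac{\bar\mu^{2t}}{2t+1}.$$

The series is at least 1, which gives $\mathcal E\le\log n$. It equals $\frac1{2\bar\mu}\log\frac{1+\bar\mu}{1-\bar\mu}$, read as 1 at $\bar\mu=0$. Since $\log(1+\bar\mu)\ge\bar\mu\log2$, it is at least $\frac12\log\frac2{1-\bar\mu}=\frac12\log(\mathcal E/\Delta)$. This proves (6).

For the last claim, either $\mathcal E\le\sqrt\delta\log n$, or $\mathcal E/\Delta\ge\delta^{-1/2}$ and (6) applies. In the first case use $\sqrt\delta\le4/\log(1/\delta)$. ∎

### 4.2. Proof of Theorem 2

Theorem 3 gives $\mathcal E\le\ell/K^7$. Set $\varepsilon=K^{-2}$ and $\varepsilon'=\varepsilon^2/1000$.

*Step 1: truncation.* Apply Lemma 1 to the points $y_i$ with $r^2=\ell/K^5$. Define

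$$\widetilde w_{ij}=\tfrac12w_{ij}\big(\mathbb 1\{j\in C(i)\}+\mathbb 1\{i\in C(j)\}\big).$$

The matrix $\widetilde W$ is symmetric and entrywise at most $W$. It agrees with $W$ on all pairs within distance $r$, including the diagonal. By Markov's inequality, $\widetilde P=U\widetilde WU$ satisfies

$$\frac1n\sum_{i,j}(P_{ij}-\widetilde P_{ij})\le\mathcal E/r^2\le\varepsilon.\tag{8}$$

*Step 2: multiplication by column sampling.* Let $c\ge0$ be a vector. Then $2(\widetilde Wc)_i$ is the sum of $\sum_{j\in C(i)}w_{ij}c_j$ and of $\sum_{j:\,C(j)=C}w_{ij}c_j$ over the sets $C$ that contain $i$. Each of these sums runs over part of a single set containing $i$. All its weights therefore lie in $[n^{-16/K},1]$.

For each sum, sample $O(n^{32/K}\ell/\varepsilon'^2)$ of its columns, with probabilities proportional to $c_j$. By Hoeffding's inequality, this estimates the sum within a factor $e^{\pm\varepsilon'}$, except with probability $n^{-10}$. So we can compute $\widetilde Wc$ within this factor, entrywise, in time $qn^{1+O(1/K)}$. We use fresh samples for every product and assume that all these estimates succeed.

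*Step 3: balancing.* We use the symmetric iteration of [24], with a potential argument as in [25]. Start from $c=n^{-1/2}\mathbf 1$. Let $d_i=c_i(\widetilde Wc)_i$, and let $\widehat d_i$ be its estimate from Step 2. Stop if $\frac1n\sum_i|\widehat d_i-1|\le\varepsilon$. Otherwise replace $c_i$ by $c_i/\widehat d_i^{1/2}$.

By the arithmetic–geometric mean inequality, the new vector satisfies $c^T\widetilde Wc\le\sum_id_i/\widehat d_i\le ne^{\varepsilon'}$. So the average of the $d_i$ is always at most $e^{\varepsilon'}$, and $\frac1n\sum_i|\widehat d_i-d_i|\le2\varepsilon'$.

The potential $\Phi=\frac1n\big(\frac12c^T\widetilde Wc-\sum_i\log c_i\big)$ starts at no more than $\frac12+\frac\ell2$. It is always at least $\frac12$, because $\widetilde w_{ii}=1$. An update lowers it by at least $G/2-2\varepsilon'$, where

$$G=\frac1n\sum_i(d_i-1-\log d_i)\ge\frac1n\sum_i(\sqrt{d_i}-1)^2\ge\frac19\Big(\frac1n\sum_i|d_i-1|\Big)^2.$$

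Before stopping we have $G\ge\varepsilon^2/36$, so each update lowers $\Phi$ by at least $\varepsilon^2/100$. There are thus at most $50\ell/\varepsilon^2$ updates, and we impose this as a cap. At the end, the matrix $\widehat P_{ij}=c_i\widetilde w_{ij}c_j$ has row sums with $\frac1n\sum_i|d_i-1|\le2\varepsilon$.

*Step 4: stability.* Write $\widehat P_{ij}=\widetilde P_{ij}e^{a_i+a_j}$, where $a_i=\log(c_i/u_i)$. Let $k_i$ be $a_i$ clipped to $[-1,1]$. Then $k_i+k_j$ is zero or has the sign of $a_i+a_j$, and $|k_i+k_j|\le\min\{|a_i+a_j|,2\}$. Since $|e^t-1|\ge\frac13\min\{|t|,2\}$,

$$\frac13\sum_{i,j}\widetilde P_{ij}(k_i+k_j)^2\le\sum_{i,j}(\widehat P_{ij}-\widetilde P_{ij})(k_i+k_j)=2k^T(\widehat P\mathbf 1-\widetilde P\mathbf 1)\le6n\varepsilon.$$

By (8), $\sum_{i,j}P_{ij}(k_i+k_j)^2\le22n\varepsilon$. The left side equals $2\|k\|^2+2k^TPk\ge2\|k\|^2$. Hence $\|k\|_1\le n\sqrt{11\varepsilon}$.

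Next, $(1-e^{a_i+a_j})_+\le|k_i|+|k_j|$. With (8), this gives

$$\frac1n\sum_{i,j}(P_{ij}-\widehat P_{ij})_+\le\varepsilon+2\sqrt{11\varepsilon}.$$

The total masses of $P$ and $\widehat P$ differ by at most $2n\varepsilon$. Therefore

$$\frac1n\sum_{i,j}|P_{ij}-\widehat P_{ij}|\le4\varepsilon+4\sqrt{11\varepsilon}\le14/K.$$

One more use of Step 2 computes $\widehat Pg$ with additional mean error below $1/K$. Since $K\le\log\log n$, all factors polynomial in $\ell$ and $K$ are absorbed in $n^{O(1/K)}$. ∎

## 5. DISCUSSIONS

### 5.1. Denoising Performance

Theorem 1 is of interest only if $Q$ is a good denoiser. Let $g$ be an arbitrary clean image $f$ plus white Gaussian noise of variance $\sigma^2$. Take periodic boundaries, so that each pixel lies in $q<n$ patches, and compute $Q$ from the noisy patches. With $s=h/\sqrt2$ and $\gamma=\sigma^2/s^2$, define

$$\widehat f=(1+\gamma)Qg-\gamma g.$$

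This extrapolation, and the independent pair of noisy values used in the proof below, come from self-supervised denoising [26, 27].

Let $p_i^0$ be the clean patches. Our benchmark is the best patch rule designed with knowledge of $f$:

$$\mathrm{mmse}(t)=\inf_{F:\mathbb R^q\to\mathbb R}\ \frac1n\sum_i\mathbb E\big(F(p_i^0+\sqrt t\,\eta)-f_i\big)^2.$$

Let $O_i$ index the patches that contain pixel $i$. Let $\alpha=\frac1n\mathbb E\sum_i\sum_{j\in O_i}Q_{ij}$ be the average weight that a pixel gives to these patches.

**Proposition 1.** *For every $f$, $q$ and $h$,*

$$\tfrac1n\mathbb E\|\widehat f-f\|^2\le\mathrm{mmse}(\sigma^2+s^2)+16\sigma^2(1+\gamma)\,\alpha\log(e/\alpha).$$

*Moreover, if $J$ is uniform and $Z=p_J+s\eta$, then*

$$\alpha\le\frac{\mathsf I(J;Z)+\frac q2\log(1+\gamma)+\log2}{\log(n/q)}.$$

*Proof.* Given $(g,Z)$, the law of $J$ is the normalized column $v$ at $Z$. Let $Z_0$ be the central entry of $Z$, and put

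$$e_j=(1+\gamma)g_j-\gamma Z_0-f_j,\qquad\bar e=v^Te,\qquad\bar f=v^Tf.$$

Then $\widehat f_J=\mathbb E[\bar f+\bar e\mid g,J]$ and $\bar f=\mathbb E[f_J\mid g,Z]$. By Jensen's inequality and orthogonality, the risk is at most $\mathbb E(\bar f-f_J)^2+\mathbb E\bar e^2$. The first term is at most $\mathrm{mmse}(\sigma^2+s^2)$, since every $F(Z)$ is a competing estimate of $f_J$.

The variable $e_J=(g_J-f_J)-\gamma s\eta_0$ is $\mathcal N(0,\sigma^2(1+\gamma))$. Given $J$, it is uncorrelated with $Z_0$. It is therefore independent of $J$, $Z$ and the other pixels. Resample $e_J$ while keeping these fixed, and mark the new quantities by primes. Only pixel $J$ changes, and $\bar e'$ is independent of $e_J$. Hence

$$\mathbb E\bar e^2=\mathbb E[e_J\bar e]=\mathbb E[e_J(\bar e-\bar e')].$$

Outside $O_J$, the vectors $e$ and $e'$ agree, and $v$ and $v'$ are proportional. We can therefore draw $k\sim v$ and $k'\sim v'$ so that $k=k'\notin O_J$, except on an event $A$ of probability at most $2\alpha$. Then

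$$\mathbb E\bar e^2=\mathbb E\big[e_J(e_k-e'_{k'})\mathbb 1_A\big]\le\mathbb E\big[(e_J^2+\tfrac12e_k^2+\tfrac12e'^2_{k'})\mathbb 1_A\big].$$

Both $e_k$ and $e'_{k'}$ have the law of $e_J$. For standard normal $N$, Jensen's inequality and $\mathbb Ee^{N^2/4}=\sqrt2$ give

$$\mathbb E[N^2\mathbb 1_A]\le4\Pr[A]\log\big(\sqrt2/\Pr[A]\big)\le8\alpha\log(e/\alpha).$$

This proves the first claim.

For the second, the event $k\in O_J$ has probability $\alpha$. It would have probability $q/n$ if $J$ and $k$ were independent and uniform. By data processing,

$$\alpha\log(n/q)-\log2\le\mathsf I(J;k\mid g)\le\mathsf I(J,g;Z)=\mathsf I(J;Z)+\tfrac q2\log(1+\gamma).\qquad∎$$

**Example 1.** *Fix $q$ and $\sigma$, let $f\in[0,1]^n$, and take $s^2=\ell^{-1/2}$. Then $\mathsf I(J;Z)\le\frac q2\log(1+1/(4\sigma^2))$, so the remainder in Proposition 1 tends to zero. The difference $\mathrm{mmse}(\sigma^2+s^2)-\mathrm{mmse}(\sigma^2)$ is at most the total variation distance between the two noise laws, which also tends to zero. Thus, uniformly over images, $\widehat f$ is asymptotically as good as the best rule based on one patch.*

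### 5.2. Limitations

We have not shown that classical NLM, or the filter of [2] with a single column normalization, can be computed in almost linear time. Nor do we improve the exponent for general kernel sums. Theorem 1 uses the match between the dither and the kernel, and Theorem 3 uses double stochasticity.

The error in Theorem 2 is measured against the range of the signal. It tends to zero slowly, and it need not be small compared with a vanishing noise level. The constants in both algorithms are far from practical, and we report no experiments.

## 6. CONCLUSION

Dithering the sampled columns turns the scheme of [2] into an exactly doubly stochastic filter. Sharing the dither among pixels lets us apply this filter to bounded signals in almost linear time, for every image, patch size and bandwidth. For the Sinkhorn–Knopp filter, an entropy inequality shows that a residual of $o(h^2\log n)$ confines almost all the weight to nearby patches, and this again gives almost linear time. Symmetrization, introduced to improve denoising, thus also lowers the known worst-case cost of non-local filtering.

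## 7. REFERENCES

[1] A. Buades, B. Coll, and J. Morel, "A review of image denoising algorithms, with a new one," *Multiscale Model. Simul.*, 2005.

[2] S. H. Chan, T. Zickler, and Y. M. Lu, "Fast non-local filtering by random sampling: it works, especially for large images," in *ICASSP*, 2013.

[3] R. Sinkhorn and P. Knopp, "Concerning nonnegative matrices and doubly stochastic matrices," *Pacific J. Math.*, 1967.

[4] P. Milanfar, "Symmetrizing smoothing filters," *SIAM J. Imaging Sci.*, 2013.

[5] S. H. Chan, T. Zickler, and Y. M. Lu, "Monte Carlo non-local means: Random sampling for large-scale image filtering," *IEEE Trans. Image Process.*, 2014.

[6] S. H. Chan, T. Zickler, and Y. M. Lu, "Understanding symmetric smoothing filters: A Gaussian mixture model perspective," arXiv:1601.00088.

[7] L. Greengard and J. Strain, "The fast Gauss transform," *SIAM J. Sci. Stat. Comput.*, 1991.

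[8] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," in *FOCS*, 2017.

[9] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *FOCS*, 2020.

[10] A. Backurs, P. Indyk, C. Musco, and T. Wagner, "Faster kernel matrix algebra via density estimation," in *ICML*, 2021.

[11] R. Shah, S. Silwal, and H. Xu, "Even faster kernel matrix linear algebra via density estimation," arXiv:2510.02540.

[12] W. Liu, J. He, and S.-F. Chang, "Large graph construction for scalable semi-supervised learning," in *ICML*, 2010.

[13] R. R. Coifman and M. J. Hirn, "Bi-stochastic kernels via asymmetric affinity functions," *Appl. Comput. Harmon. Anal.*, 2013.

[14] Y. T. Lee, R. Shen, and K. Tian, "Structured logconcave sampling with a restricted Gaussian oracle," in *COLT*, 2021.

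[15] C. Scarvelis, H. Sáez de Ocáriz Borde, and J. Solomon, "Closed-form diffusion models," arXiv:2310.12395.

[16] H. Qiu, K. N. Kutulakos, and D. B. Lindell, "Efficient and training-free single-image diffusion models," arXiv:2606.04299.

[17] T. Holenstein, "Parallel repetition: simplifications and the no-signaling case," in *STOC*, 2007.

[18] A. Becker, L. Ducas, N. Gama, and T. Laarhoven, "New directions in nearest neighbor searching with applications to lattice sieving," in *SODA*, 2016.

[19] M. Datar, N. Immorlica, P. Indyk, and V. Mirrokni, "Locality-sensitive hashing scheme based on p-stable distributions," in *SoCG*, 2004.

[20] S. Har-Peled, P. Indyk, and A. Sidiropoulos, "Euclidean spanners in high dimensions," in *SODA*, 2013.

[21] G. Călinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 2005.

[22] E. B. Davies, "Explicit constants for Gaussian upper bounds on heat kernels," *Amer. J. Math.*, 1987.

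[23] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, 2015.

[24] P. A. Knight, D. Ruiz, and B. Uçar, "A symmetry preserving algorithm for matrix scaling," *SIAM J. Matrix Anal. Appl.*, 2014.

[25] J. Altschuler, J. Weed, and P. Rigollet, "Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration," in *NeurIPS*, 2017.

[26] N. Moran, D. Schmidt, Y. Zhong, and P. Coady, "Noisier2Noise: Learning to denoise from unpaired noisy data," in *CVPR*, 2020.

[27] T. Pang, H. Zheng, Y. Quan, and H. Ji, "Recorrupted-to-recorrupted: Unsupervised deep learning for image denoising," in *CVPR*, 2021.
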